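# THE EXPONENTIAL COST OF MATCHING THE BEST VARIABLE RELAXATION PARAMETERS FOR SADDLE-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a positive definite system, $k$ conjugate gradient steps are at least as good as $k$ Richardson steps with the best relaxation parameters. We show that nothing comparable exists for the inexact Uzawa method among methods that access the matrix through matrix-vector products, even with randomization and unlimited storage. Matching the best $k$ Uzawa steps on every system costs $O(k)$ products if the inner preconditioner is exact, and $2^{\Theta(k)}$ products if any fixed amount of inexactness is allowed. The proof constructs special random systems, with preconditioned condition numbers at most $\kappa_1>1$ and $\kappa_2\ge 300$, on which suitable positive parameters reach an accuracy $\varepsilon\le 1/64$ in $O(\log(\kappa_1\kappa_2/\varepsilon))$ steps. On the same systems every matrix-vector method needs $\Omega(\sqrt{\kappa_1\kappa_2}\,\log(1/\varepsilon))$ products, even if exact inner solves are free. The cost remains superpolynomial when only the outer parameter varies.

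**Key words.** saddle-point, inexact Uzawa method, relaxation parameters, conjugate gradient method, lower bounds

**AMS subject classifications.** 65F10, 65Y20, 68Q17

## 1. Introduction.

This paper is concerned with iterative methods for the indefinite system

$$
Mu=b,\qquad M=\begin{pmatrix}A&B\\ B^t&0\end{pmatrix},\quad u=\begin{pmatrix}x\\ y\end{pmatrix},\quad b=\begin{pmatrix}f\\ g\end{pmatrix}. \tag{1.1}
$$

Here $A$ is a symmetric positive definite $n\times n$ matrix and $B$ is an $n\times m$ matrix of rank $m$, so the Schur complement $C=B^tA^{-1}B$ is positive definite. Given positive definite preconditioners $\hat A$ and $\hat C$, the inexact Uzawa method with variable relaxation parameters reads

$$
x_{i+1}=x_i+\omega_i\hat A^{-1}[f-(Ax_i+By_i)], \tag{1.2}
$$

$$
y_{i+1}=y_i+\tau_i\hat C^{-1}(B^tx_{i+1}-g). \tag{1.3}
$$

The quality of the preconditioners is measured by upper bounds $\kappa_1$ for $\mathrm{cond}(\hat A^{-1}A)$ and $\kappa_2$ for $\mathrm{cond}(\hat C^{-1}H)$, where $H=B^t\hat A^{-1}B$.

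Methods of this type with constant parameters were analyzed in [3], [4], [10]. Hu and Zou [13] proposed to compute $\omega_i$ and $\tau_i$ during the iteration, taking the conjugate gradient (CG) method as their model. They observed that the parameters minimizing the error in a single step involve $A^{-1}$. They therefore designed computable substitutes, and proved convergence under a scaling condition on $\hat A$. This approach was developed further in [14], [15], [16].

The appeal of CG goes beyond its freedom from spectral estimates: it makes the choice of relaxation parameters unnecessary. If $\hat A=A$ and $\omega_i=1$, then (1.3) is Richardson's iteration for the Schur complement. On *every* system, $k$ steps of CG then give a $C$-norm error no larger than that of *any* choice of $\tau_0,\dots,\tau_{k-1}$. The strongest outcome one could hope for from the program of [13] is a method with the same property for inexact inner solves. One might accept a more elaborate rule for the parameters, longer recurrences, or polynomially more work.

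We prove that no such method exists among those that access $M$ through matrix-vector products. For every $\kappa_1>1$, the cost of matching the best $k$ steps of (1.2)–(1.3) on every system is exponential in $k$. Moreover, there are systems that (1.2)–(1.3) can solve in logarithmically many steps and that are nevertheless as hard, in order of magnitude, as the worst systems with the same $\kappa_1$ and $\kappa_2$. The obstacle is not the action of $A^{-1}$, since in our examples $A$ is diagonal and known.

Earlier optimality results concern the worst case over a class of systems. Accelerated methods need of order $\sqrt{\kappa_1\kappa_2}\log(1/\varepsilon)$ products with $B$ and $B^t$, and this order is optimal; see [19] and [7]. The gain from variable step sizes over a class of problems is surveyed in [2]. Such results do not compare a method with the best parameters for the system at hand.

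The theorem of Faber and Manteuffel [11] rules out short recurrences for optimal Krylov methods on most matrices, but with long recurrences $k$ products still suffice. The hardness results of [20] for products of matrices concern the computing time for explicitly given data. Closest to our question are the multipreconditioned methods of Bridson and Greif [6] and of Greif, Rees, and Szyld [12]. The complete method of [12] minimizes the residual over a space of exponentially growing dimension. Our upper bound uses this idea, and our lower bound shows that the exponential cost cannot be avoided.

The paper is organized as follows. Section 2 describes the model of computation and states the main results. In section 3 we construct the systems and analyze the Uzawa iteration on them. Section 4 establishes the lower bounds and completes the proofs.

## 2. Model and main results.

Replacing $A$ by $\hat A^{-1/2}A\hat A^{-1/2}$ and $B$ by $\hat A^{-1/2}B\hat C^{-1/2}$, we take $\hat A=I$ and $\hat C=I$ from now on, so that $H=B^tB$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. We consider systems with

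$$
I\le A\le\kappa_1I. \tag{2.1}
$$

The first inequality is the scaling condition of [13].

**Definition 2.1.** A *black-box method with $N$ products* is given $n$, $m$, and $b$. It chooses at most $N$ vectors $w$, one after another, and receives $Mw$ for each. It then returns a vector $\hat u=(\hat x,\hat y)$. Each choice, and the output, may be an arbitrary measurable function of the information received so far and of random numbers.

A product with $A$, $B$, or $B^t$ is a special case of a product with $M$. The definition thus covers the algorithm of [13], Krylov methods, inner-outer iterations, randomized eigenvalue estimation, and the tuning of parameters by trial runs.

We say that $\ell$ pairs $(\omega_i,\tau_i)$ *reduce the error by $\zeta$* if the iterates $u_i=(x_i,y_i)$ satisfy $\|u-u_\ell\|\le\zeta\|u-u_0\|$ for every right-hand side and every initial guess.

**Theorem 2.1.** *Let $\kappa_1>1$, $\kappa_2\ge300$, $0<\varepsilon\le1/64$, and $0<\zeta<1$, and set $K=\kappa_1\kappa_2/\varepsilon$. There is a random system (1.1), of order at most $K^{c_0}$, in which $b$ is fixed, $A$ is a fixed diagonal matrix satisfying (2.1), and $\mathrm{cond}(H)\le\kappa_2$, with the following properties.*

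(i) *For every realization, some sequence of at most $c_1\ln K$ pairs $(\omega_i,\tau_i)\in(0,1]^2$ reduces the error by $\zeta$.*

(ii) *If $\kappa_1\le3/2$, then for every realization some sequence of at most $c_1\ln K\,\ln(K/\zeta)$ pairs with $\omega_i=1$ and $\tau_i\in(0,1]$ reduces the error by $\zeta$.*

(iii) *Every black-box method with*

$$
N<\frac1{250}\sqrt{\kappa_1\kappa_2}\,\ln\frac1\varepsilon \tag{2.2}
$$

*products achieves $\|\hat y-y\|\le\varepsilon\|y\|$ with probability at most $1/5$.*

*Here $c_0$ is an absolute constant, and $c_1$ depends only on $\min\{\kappa_1,2\}$.*

To state the second result, let $R_k(M,b)$ be the infimum of $\|b-Mu_i\|$ over all $i\le k$ and all positive parameters, with $u_0=0$. Let $P(k)$ be the least $N$ for which some black-box method with $N$ products achieves

$$
\|b-M\hat u\|\le R_k(M,b) \tag{2.3}
$$

with probability at least $1/2$ on every system satisfying (2.1).

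**Theorem 2.2.** *If $\kappa_1=1$, then $P(k)\le4k+1$. If $\kappa_1>1$, there are positive constants $c$ and $k_0$, depending only on $\kappa_1$, such that the following hold for $k\ge k_0$.*

(i) *We have*

$$
2^{ck}\le P(k)\le2^{k+2}.
$$

*The lower bound persists if the right-hand side of (2.3) is multiplied by any prescribed factor $\Gamma(k)\ge1$.*

(ii) *If the infimum defining $R_k$ is restricted to $\omega_i\equiv1$, then $P(k)\ge2^{c\sqrt k}$.*

(iii) *If it is restricted to parameter sequences of period $p$, then $P(k)\le2k(k+1)^{2p}$.*

*Remark* 2.1. The method in Theorem 2.1(iii) may be designed for the distribution of the system. In particular it knows $A^{-1}$. The parameters in (i) come from a list of $K^{O(1)}$ sequences, and it may know this list as well.

*Remark* 2.2. Theorem 2.2 separates two tasks. Competing with the best constant scalings of $\hat A$ and $\hat C$, which is the case $p=1$, has polynomial cost. Competing with the best variable parameters does not, even if only $\tau_i$ varies.

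*Remark* 2.3. Take the two preconditioners $\mathrm{diag}(I,I)$ and $\mathrm{diag}(I,2I)$. Their inverses span the projections onto the $x$- and $y$-components. Hence the search space of complete multipreconditioned GMRES [12] after $2k$ steps contains every $u_i$ with $i\le k$. By Theorem 2.2(i), no truncation or reformulation of that method can retain its residual on all systems with subexponentially many products.

## 3. Construction and analysis of the convergence.

The construction hides a correction matrix in one small block of a large orthogonal matrix. The relaxation parameters spell out the position of this block, and the iteration then applies the correction to the error. Storing a certificate at a hidden address is the idea of the "cheat sheets" of query complexity [1]. Here it has to be realized by a symmetric matrix and by the iteration (1.2)–(1.3).

Throughout this section we allow $\tau_i=0$, and we set

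$$
\lambda=\min\{\kappa_1,2\},\qquad\theta=(\lambda-1)/2 .
$$

A step with parameters $(\omega,\tau)$ changes the errors $e^x=x-x_i$ and $e^y=y-y_i$ by the successive substitutions

$$
e^x\leftarrow e^x-\omega(Ae^x+Be^y),\qquad e^y\leftarrow e^y+\tau B^te^x. \tag{3.1}
$$

The first lemma identifies the operation that inexactness adds to Richardson's iteration.

**Lemma 3.1.** *Suppose that the eigenvalues of $A$ belong to $\{1,\lambda,\kappa_1\}$. Then the three steps*

$$
(1,0),\quad(1/\lambda,0),\quad(1/\kappa_1,\tau) \tag{3.2}
$$

*map $(e^x,e^y)$ to $(-A^{-1}Be^y,\,(I-\tau C)e^y)$. If $\tau=1$ and the step $(1,1)$ is appended, the second component becomes $Re^y$, where*

$$
R=I-2C+HC. \tag{3.3}
$$

*Proof.* As long as $e^y$ is unchanged, the first substitution in (3.1) multiplies $Ae^x+Be^y$ by $I-\omega A$. The three values of $\omega$ annihilate this vector, which gives the first claim. In the appended step, $Ae^x+Be^y$ starts at $-BCe^y$, where $e^y$ denotes the original error. The first component therefore becomes $-A^{-1}Be^y+BCe^y$, and the second becomes $(I-C)e^y-Ce^y+HCe^y$. □

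If $A=I$, then $R=(I-C)^2$. We shall instead make $C$ block diagonal while $H$ couples the blocks. Set

$$
\kappa=\frac{\kappa_1\kappa_2}{36},\qquad\beta=\frac6{\sqrt{\kappa_2}},\qquad\eta=\frac1{\sqrt{8\kappa}},\qquad d=\lceil c_2K^5\rceil,
$$

where the absolute constant $c_2\ge1$ will be fixed in Lemma 4.3. Let $s=2^r$ be the least power of two with $s\ge260d^2$, and put $\nu=sd$ and $L=2r+2$. Note that $L=O(\ln K)$.

The space of the variable $y$ is $Y_0\oplus Y_1\oplus\dots\oplus Y_L$, where

$$
\dim Y_0=d,\qquad\dim Y_j=\dim Y_{L+1-j}=2^{j-1}d\quad(1\le j\le r+1).
$$

We call these spaces *layers* and arrange them in a ring, with $Y_{L+1}=Y_0$. Let $S$ and $U$ be orthogonal matrices of orders $d$ and $\nu$. In any dimension, let $D$ denote the isometry $w\mapsto(w,w)/\sqrt2$. For $v=(v_0,\dots,v_L)$ define

$$
Pv=(P_jv_j)_{j=0}^L,\qquad Qv=(Q_jv_{j+1})_{j=0}^L,
$$

where

$$
(P_j,Q_j)=\begin{cases}(\eta I,\,I),&j=0,\\ (D,\,I),&1\le j\le r,\\ (U,\,I),&j=r+1,\\ (I,\,D),&r+2\le j\le L-1,\\ (I,\,\eta I),&j=L.\end{cases}
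$$

Give each coordinate outside $Y_0$ a *label* $h$. The label is $5$ in $Y_1$ and $6$ in $Y_L$. In each of $Y_2,\dots,Y_{L-1}$ it is $3$ on the first half of the coordinates and $4$ on the second half. Let $G$ be the diagonal matrix that vanishes on $Y_0$ and has entries $\sqrt{h-2}$ elsewhere. Finally, define

$$
Bv=\begin{pmatrix}\frac14(I-S)v_0\\[1mm] \frac\beta4(I+S)v_0\\[1mm] \sqrt{1/2}\,(P+Q)v\\[1mm] \sqrt{\lambda/2}\,(P-Q)v\\[1mm] Gv\end{pmatrix},\qquad A=\mathrm{diag}(I,\ \kappa_1I,\ I,\ \lambda I,\ I). \tag{3.4}
$$

We take $f=0$, and $g$ equal to the first coordinate vector of $Y_0$. The order of the system is $O(\nu)$, which is bounded by an absolute power of $K$.

**Lemma 3.2.** *For all orthogonal $S$ and $U$, the following hold.*

(i) *$C$ is block diagonal. Outside $Y_0$ it is the diagonal matrix of the labels. On $Y_0$ it equals*

$$
C_0=\frac{2I+(\kappa-1)\Delta}{4\kappa},\qquad\Delta=\frac{2I-S-S^t}4, \tag{3.5}
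$$

*and $(2\kappa)^{-1}I\le C_0\le I$.*

(ii) *$(9/\kappa_2)I\le H\le9I$.*

(iii) *$R$ couples each layer only with itself and its two neighbors in the ring. Its block from $Y_j$ to $Y_{j+1}$ is $-\theta\,Q_j^tP_j\,C|_{Y_j}$. Only the blocks between $Y_{r+1}$ and $Y_{r+2}$ depend on $U$.*

*Proof.* We have $0\le\Delta\le I$. The first two rows of (3.4) contribute $\Delta/4+(I-\Delta)/(4\kappa)$ to $C$ on $Y_0$. The next two contribute $P^tP+Q^tQ$, which equals $2\eta^2I$ on $Y_0$ and $2I$ elsewhere. The last contributes $G^2$. This proves (i).

Similarly,

$$
H=C+\Big[\tfrac{\beta^2}4(1-\kappa_1^{-1})(I-\Delta)\oplus0\Big]+\theta(P-Q)^t(P-Q). \tag{3.6}
$$

Since $\|P\|,\|Q\|\le1$, we get $\|H\|\le6+\frac14+2<9$. The first, second, and last rows of (3.4) alone give $H\ge(\beta^2/4)I$. This proves (ii).

The off-diagonal blocks in (3.6) are those of $-\theta(Q^tP+P^tQ)$, and the diagonal blocks do not depend on $U$. Hence (iii) follows from (3.3) and (i). □

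An *address* is a sequence $a=(a_1,\dots,a_L)$ with $a_1=5$, $a_L=6$, and $a_j\in\{3,4\}$ otherwise. For $2\le j\le L-1$, let $\Pi_j$ be the projection of $Y_j$ onto its half with label $a_j$. Then

$$
(D^t\Pi_{L-1})\cdots(D^t\Pi_{r+2})\;U\;(\Pi_{r+1}D)\cdots(\Pi_2D)=2^{-r}U_a, \tag{3.7}
$$

where $U_a$ is one of the $s^2$ blocks in the partition of $U$ into $d\times d$ blocks. The entries $a_2,\dots,a_{r+1}$ select the block column, and $a_{r+2},\dots,a_{L-1}$ select the block row. So addresses and blocks correspond one to one.

Introduce the polynomials

$$
\varphi(z)=\prod_{h=3}^6(1-z/h),\qquad\varphi_h(z)=\frac{\varphi(z)}{1-z/h}.
$$

For an integer $q\ge0$, put $F_2=(I-C)^q\varphi_{a_2}(C)$ and $F_j=\varphi_{a_j}(C)$ for $j\ne2$, and define

$$
\Phi_a=\varphi(C)\,R\,F_L\,R\,F_{L-1}\cdots R\,F_1\,R\,\varphi(C). \tag{3.8}
$$

By Lemma 3.1, the iteration can apply $\Phi_a$ to $e^y$. The next lemma shows that one block of $U$ suffices to make this product vanish.

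**Lemma 3.3.** *There are an integer $q\le c_3\ln K$, with $c_3$ depending only on $\lambda$, a number $\gamma>0$, and $d\times d$ matrices $Z_a(S)$, continuous in $S$ and independent of $U$, such that for all $S$, $U$, and $a$,*

$$
\|Z_a(S)\|_F\le\frac1{2\nu},\qquad\|\Phi_a\|\le\gamma\,\|U_a-Z_a(S)\|_F. \tag{3.9}
$$

*Proof.* Since $\varphi(C)$ vanishes outside $Y_0$, only the block of $\Phi_a$ from $Y_0$ to $Y_0$ can be nonzero. Expand this block as a sum over sequences $i_1,\dots,i_L$, where $i_j$ is the layer on which $F_j$ acts. The factor $F_j$ annihilates every coordinate outside $Y_0$ whose label differs from $a_j$. Thus a nonzero term has

$$
i_1\in\{0,1\},\qquad i_L\in\{0,L\},\qquad i_j\in\{0\}\cup\{2,\dots,L-1\}\quad(2\le j\le L-1).
$$

By Lemma 3.2(iii), consecutive layers in such a term are equal or adjacent. None of $Y_2,\dots,Y_{L-1}$ is adjacent to $Y_0$. Hence either all of $i_2,\dots,i_{L-1}$ are zero or none of them is.

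Let $\Psi_a$ be the sum of the terms of the first kind. It does not depend on $U$. It is obtained from (3.8) by replacing $F_2,\dots,F_{L-1}$ with their blocks on $Y_0$. Those blocks have norm at most one for every $q$, because $0\le C_0\le I$. Direct evaluation gives

$$
|\varphi_h(h)|=\tfrac1{20},\ \tfrac1{45},\ \tfrac1{36},\ \tfrac1{10}\qquad\text{for }h=3,4,5,6. \tag{3.10}
$$

So $\varphi(C)$, $F_1$, and $F_L$ also have norm at most one. Since $\|R\|\le1+12+54=67$, we obtain $\|\Psi_a\|\le67^{L+1}$.

In a term of the second kind, adjacency forces $i_1=1$ and $i_L=L$. The index increases by at most one at each stage, so $i_j=j$ for all $j$. Evaluating this single term with Lemma 3.2(iii) and (3.7), we find

$$
\Phi_a|_{Y_0}=\Psi_a+\gamma_a\,\varphi(C_0)\,U_a\,C_0\,\varphi(C_0),
$$

where

$$
\gamma_a=(-\theta)^{L+1}\eta^2\,2^{-r}(1-a_2)^q\prod_{j=1}^La_j\varphi_{a_j}(a_j).
$$

By (3.10) and $r\le L/2$, we have $|\gamma_a|\ge2^q\eta^2(\theta/20)^{L+1}$. Also $\frac13I\le\varphi(C_0)\le I$. Define

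$$
Z_a(S)=-\gamma_a^{-1}\varphi(C_0)^{-1}\,\Psi_a\,\varphi(C_0)^{-1}C_0^{-1}.
$$

The second inequality in (3.9) then holds with $\gamma=\max_a|\gamma_a|$. Moreover,

$$
\|Z_a(S)\|_F\le18\kappa\sqrt d\;\eta^{-2}(1340/\theta)^{L+1}\,2^{-q}.
$$

The numbers $\kappa$, $d$, $\eta^{-2}$, and $\nu$ are bounded by powers of $K$, and $L=O(\ln K)$. The first inequality therefore holds for some $q\le c_3\ln K$. □

## 4. Analysis of black-box methods.

This section proves that the special block cannot be detected, and that without it the system is hard. We use the standard device of conditioning a rotation-invariant random matrix on the products computed so far (cf. [5], [8]).

Let $W$ be a Haar-distributed orthogonal matrix. Suppose that a deterministic procedure adaptively computes products with $W$ and $W^t$, and call the list of results its *record*. Let $E$ be the span of the vectors to which $W$ was applied and of the results of the products with $W^t$. Put $E'=WE$, and write $\Pi_E$ for the orthogonal projection onto $E$. The record determines $E$, $E'$, and $V=W\Pi_E$. By invariance of the Haar measure and induction on the number of products,

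$$
\text{given the record, }W|_{E^\perp}\text{ is a uniformly distributed isometry onto }E'^\perp. \tag{4.1}
$$

We also need the following classical fact [9, Chap. 7]. If $W$ has order $\nu\ge2d$, then each $d\times d$ block of $W$ has the density

$$
\alpha_\nu\det(I-Z^tZ)^{\mu_\nu}\quad\text{on }\{\|Z\|<1\},\qquad\mu_\nu=(\nu-2d-1)/2, \tag{4.2}
$$

where $\alpha_\nu$ is a normalizing constant.

The proof of the next lemma bounds a likelihood ratio from below for every record, as in Patarin's technique [18].

**Lemma 4.1.** *For each address $a$, let $\mathcal B_a$ be a ball of positive radius contained in $\{\|Z\|_F\le1/\nu\}$. Consider two distributions of $U$. The first is the Haar distribution. In the second, $a$ is chosen uniformly and $U$ is Haar distributed conditionally on $U_a\in\mathcal B_a$. For any procedure making at most $N\ge1$ products with $U$ or $U^t$, the two distributions of its output differ by at most $13dN/s$ in total variation.*

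*Proof.* We may assume that the procedure is deterministic and that $s\ge13dN$. The density of the record under the second distribution with respect to the first is

$$
\frac1{s^2}\sum_a\Lambda_a,\qquad\Lambda_a=\frac{\Pr(U_a\in\mathcal B_a\mid\text{record})}{\Pr(U_a\in\mathcal B_a)}, \tag{4.3}
$$

where the probabilities refer to the Haar distribution. It suffices to show that this average is at least $1-13dN/s$ for every record.

Fix a record, and let $\nu'=\nu-\dim E$, where $\dim E\le N$. For an address $a$, let $T_a$ be the diagonal block of $\Pi_E$ in the block column of $a$. Let $T_a'$ be the diagonal block of $\Pi_{E'}$ in the block row of $a$. Call $a$ *good* if both have trace at most $1/2$. The two projections have trace at most $N$, so the fraction of addresses that are not good is at most $4N/s$.

By (4.1) and polar decomposition, $U_a$ is conditionally distributed as

$$
V_a+(I-T'_a)^{1/2}\,Z'\,(I-T_a)^{1/2}.
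$$

Here $V_a$ is the corresponding block of $V$, and $Z'$ has the density (4.2) with $\nu'$ in place of $\nu$. For good $a$, this affine map of $Z'$ is invertible, with Jacobian at most one. Every $Z'$ mapped into $\mathcal B_a$ satisfies

$$
\|Z'\|_F^2\le8(\nu^{-2}+\|V_a\|_F^2).
$$

Since $1\le\mu_{\nu'}\le\nu/2$, the density of $Z'$ is everywhere at least $\alpha_{\nu'}(1-\frac\nu2\|Z'\|_F^2)$. The unconditional density of $U_a$ is at most $\alpha_\nu$. Hence, for good $a$,

$$
\Lambda_a\ge\frac{\alpha_{\nu'}}{\alpha_\nu}\max\Big\{0,\ 1-\frac4\nu-4\nu\|V_a\|_F^2\Big\}.
$$

To compare the constants, put $\chi=\mu_{\nu'}/\mu_\nu\le1$. The inequality $(1-z)^\chi\le1-\chi z$ on $[0,1]$ gives

$$
\det(I-Z^tZ)^{\mu_{\nu'}}\le\det(I-\chi Z^tZ)^{\mu_\nu}.
$$

Integrating and rescaling $Z$, we obtain $\alpha_{\nu'}/\alpha_\nu\ge\chi^{d^2/2}\ge1-d^2N/\nu=1-dN/s$.

Finally, $\sum_a\|V_a\|_F^2=\dim E\le N$. The average in (4.3) is therefore at least

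$$
1-\frac{4N}s-\frac{dN}s-\frac4\nu-\frac{4\nu N}{s^2}\ \ge\ 1-\frac{13dN}s.\qquad\square
$$

The next two lemmas are a randomized form of the familiar fact that $N$ products advance only $N$ places along a chain; cf. [8], [17], [19]. We give a direct proof for the matrices needed here.

**Lemma 4.2.** *Let $S$ be Haar distributed of order $d$, and let $g$ be a fixed unit vector. If a procedure makes at most $N$ products with $S$ or $S^t$ and returns $z$ with $\|z\|\le1$, then*

$$
\mathbb E\,|(z,S^jg)|\le18\,j^{5/2}d^{-1/2}\qquad\text{for all }j>N.
$$

*Proof.* We may assume that the procedure is deterministic and that $d\ge4j$. After it has returned $z$, append the products that compute $Sg,\dots,S^jg$. Subtract known components, normalize, and discard redundant products. Then the $i$th argument $q_i$ is a unit vector, orthogonal to the current $E$ for a product with $S$, and to the current $E'$ for a product with $S^t$. There are fewer than $2j$ products in total.

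Let $w_i$ be the $i$th result. Let $\mathcal W_i$ be the span of $q_i$, all earlier arguments and results, and, for an appended product, $z$. Then $\dim\mathcal W_i\le4j$. By (4.1), $w_i$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d/2$. Thus

$$
\xi=\sum_i\|\Pi_{\mathcal W_i}w_i\|\qquad\text{satisfies}\qquad\mathbb E\,\xi\le2j\sqrt{8j/d}\le6j^{3/2}d^{-1/2}.
$$

From now on, $E$ and $V=S\Pi_E$ refer to the moment when $z$ is returned. The matrix $V$ is a sum of at most $N$ terms: $w_iq_i^t$ for a product with $S$, and $q_iw_i^t$ for a product with $S^t$. Let $\tilde V$ be the same sum with $w_i$ replaced by $\tilde w_i=w_i-\Pi_{\mathcal W_i}w_i$. Then $\|V-\tilde V\|\le\xi$.

We claim that the sum $\tilde V_i$ of the first $i$ terms satisfies $\tilde V_i^{\,i+1}=0$. This is clear for $i=0$. If $\tilde V_i=\tilde V_{i-1}+\tilde w_iq_i^t$, then $\tilde V_i\tilde w_i=0$, because $\tilde w_i\perp\mathcal W_i$. Hence $\tilde V_i^2=\tilde V_i\tilde V_{i-1}$, and $\tilde V_i^{\,i+1}=\tilde V_i\tilde V_{i-1}^{\,i}=0$. The other case follows by transposition. In particular $\tilde V^j=0$, so

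$$
\|V^j\|\le\min\{1,\ (1+\xi)^j-1\}\le2j\xi .
$$

Now use the identity

$$
S^jg=V^jg+\sum_{l=0}^{j-1}V^{j-1-l}\,S(I-\Pi_E)S^lg .
$$

Each vector $S(I-\Pi_E)S^lg$ is a combination of the appended results $w_i$, with coefficients of modulus at most one. Each vector $(V^{j-1-l})^tz$ has norm at most one and lies in $\mathcal W_i$ for every appended product. Therefore $|(z,S^jg)|\le2j\xi+j\xi$, and taking expectations completes the proof. □

Set

$$
\kappa'=\frac{\kappa+1}2,\qquad\rho=\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}.
$$

**Lemma 4.3.** *Let $S$ and $U$ in (3.4) be independent and Haar distributed, and let $c_2$ be a sufficiently large absolute constant. If $\rho^{2N+1}\ge8\varepsilon$, then a black-box method with $N$ products achieves $\|\hat y-y\|\le\varepsilon\|y\|$ with probability at most $1/10$.*

*Proof.* By Lemma 3.2(i), $y=-C_0^{-1}g$ lies in $Y_0$ and does not depend on $U$. We may thus regard $U$ as part of the randomness of the method, and project $\hat y$ onto $Y_0$. The method makes at most $2N$ products with $S$ or $S^t$.

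By (3.5), $C_0$ is a fixed multiple of $(I-\rho S)^t(I-\rho S)$. Hence $y$ is a fixed multiple of

$$
w=\sum_{j\in\mathbb Z}\rho^{|j|}S^jg .
$$

Let $\hat w$ be the output rescaled in the same way, and let $z=\hat w/\|\hat w\|$, with $z=0$ if $\hat w=0$. Put

$$
v=\sum_{j>2N}\rho^jS^jg,\qquad\sigma=\frac{\rho^{2N+1}}{\sqrt{1-\rho^2}}\ge8\varepsilon .
$$

Lemma 4.2 bounds $\mathbb E|(z,S^jg)|$ for $j>2N$. Applied with no products and output $g$, it also bounds $\mathbb E|(S^ig,S^jg)|$ for $i\ne j$. Summing these bounds, we see that each of the quantities

$$
|(w,v)-\sigma^2|,\qquad\big|\|v\|^2-\sigma^2\big|,\qquad\Big|\|w\|^2-\frac{1+\rho^2}{1-\rho^2}\Big|,\qquad|(z,v)|
$$

has expectation $O((1-\rho)^{-5}d^{-1/2})$. We have $(1-\rho)^{-1}\le\sqrt\kappa$ and $d\ge c_2(\kappa/\varepsilon)^5$. For large $c_2$, Markov's inequality shows that all four quantities are at most $\varepsilon^2$ with probability at least $9/10$.

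On this event, $\|v\|\le2\sigma$ and $\|w\|\le2/\sqrt{1-\rho^2}$, so $\varepsilon\|w\|\le\sigma/4$. If also $\|\hat w-w\|\le\varepsilon\|w\|$, then

$$
\tfrac{63}{64}\sigma^2\le(w,v)=(w-\hat w,v)+(\hat w,v)\le2\sigma\varepsilon\|w\|+2\varepsilon^2\|w\|\le\tfrac12\sigma^2+\tfrac1{16}\sigma^2,
$$

which is impossible. □

We can now prove the main results.

*Proof of Theorem* 2.1. Choose $S$ from the Haar distribution and, independently, a uniform address $a$. Then choose $U$ from the Haar distribution conditioned on

$$
\|U_a-Z_a(S)\|_F\le\min\Big\{\frac1{2\nu},\ \frac\zeta{12\gamma}\Big\}. \tag{4.4}
$$

Form the system (3.4). It satisfies (2.1), and $\mathrm{cond}(H)\le\kappa_2$ by Lemma 3.2(ii).

(i) Apply the factors of (3.8) from right to left by Lemma 3.1. Each factor $I-\tau C$ takes three steps, and each factor $R$ takes four. Finish with the steps (3.2) for $\tau=0$. In total there are $13L+3q+31\le c_1\ln K$ steps, and they map

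$$
(e^x,e^y)\mapsto(-A^{-1}B\,\Phi_ae^y,\ \Phi_ae^y).
$$

Since $\|A^{-1}B\|\le3$, this map has norm at most $4\|\Phi_a\|\le\zeta/3$, by (3.9) and (4.4). By continuity, we may replace the zero values of $\tau_i$ with a small positive number and keep the norm below $\zeta$.

(ii) Now $\|I-A\|\le1/2$. Replace each group (3.2) with $J$ steps having $\omega=1$, where only the last step carries the parameter $\tau$ and the others carry zero. These steps multiply $e^x+A^{-1}Be^y$ by $(I-A)^J$ before $e^y$ is updated. So the error map of the group changes by $O(2^{-J})$ in norm.

The full error map is a product of $O(L+q)$ such groups and single steps, each with norm bounded by an absolute constant. It therefore changes by at most $2^{O(L+q)-J}$. This is at most $\zeta/3$ for some $J=O(L+q+\ln(1/\zeta))$. The zero parameters are removed as before.

(iii) Let $N$ satisfy (2.2), and put $X=\frac18\sqrt{\kappa'}\ln(1/\varepsilon)$. Since $\kappa'\ge\max\{4,\kappa_1\kappa_2/72\}$, we have $X\ge\max\{1,3N\}\ge2N+1$. Together with $\ln(1/\rho)\le4/\sqrt{\kappa'}$, this gives

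$$
\rho^{2N+1}\ge\sqrt\varepsilon\ge8\varepsilon .
$$

By Lemma 4.3, the method would succeed with probability at most $1/10$ if $U$ were Haar distributed and independent of $S$.

Now fix $S$, which determines $y$. The balls (4.4) lie in $\{\|Z\|_F\le1/\nu\}$ by (3.9). Each product with $M$ needs one product with $U$ and one with $U^t$, and $N\le d$. By Lemma 4.1, conditioning on (4.4) at a uniform address changes the probability of success by at most $26d^2/s\le1/10$. Averaging over $S$ proves (iii). □

*Proof of Theorem* 2.2. We begin with the upper bounds. Define $\mathcal X_0=\{0\}$, $\mathcal Y_0=\{0\}$, and

$$
\mathcal X_{i+1}=\mathrm{span}\{f\}+A\mathcal X_i+B\mathcal Y_i,\qquad\mathcal Y_{i+1}=\mathrm{span}\{g\}+B^t\mathcal X_{i+1}.
$$

By induction these spaces are nested, and $u_i\in\mathcal X_i\times\mathcal Y_i$ for all parameters. Also $\dim\mathcal Y_i\le\dim\mathcal X_i+1$ and $\dim\mathcal X_i\le2^{i+1}-2$.

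One product for each basis vector suffices to construct $\mathcal X_k\times\mathcal Y_k$ and to minimize the residual over it. Hence $P(k)\le2^{k+2}$. If $A=I$, then $\mathcal X_k$ lies in the span of the vectors $(BB^t)^jf$ and $(BB^t)^jBg$ with $j<k$, so $P(k)\le4k+1$.

For parameters of period $p$, the iterate after each of the $2k$ half-steps is a polynomial in $2p$ parameters, of degree at most $k$ in each. It has at most $(k+1)^{2p}$ vector coefficients. Multiplying these by $M$ yields the coefficients for the next half-step. Minimizing the residual over the span of all the coefficients proves (iii).

For the lower bounds we use the systems of Theorem 2.1, with $\varepsilon=1/64$. They satisfy $\|u\|\le4\|y\|$ and $\|M\|\le\kappa_1+3$. The block formula for the inverse and Lemma 3.2 give $\|M^{-1}\|\le8\kappa$. Thus $\mathrm{cond}(M)\le K^2$.

Suppose that some admissible sequence of at most $k$ pairs reduces the error by $\zeta=\varepsilon/(4\Gamma K^2)$. Then $\|b-M\hat u\|\le\Gamma R_k(M,b)$ implies

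$$
\|\hat y-y\|\le\Gamma\,\mathrm{cond}(M)\,\zeta\|u\|\le\varepsilon\|y\|.
$$

By Theorem 2.1(iii), a method achieving this with probability at least $1/2$ on every system needs at least $\sqrt{\kappa_2}/250$ products.

Take $\kappa_2=2^{c'k}$, with $c'>0$ small in terms of $\kappa_1$. For large $k$, Theorem 2.1(i) supplies the required sequence, whatever the value of $\Gamma$. This proves (i).

For (ii), pass to the subclass with $\min\{\kappa_1,3/2\}$ in place of $\kappa_1$, and take $\Gamma=1$ and $\kappa_2=2^{c'\sqrt k}$. The sequence in Theorem 2.1(ii) then has length $O(\ln^2K)$, which is at most $k$ for small $c'$ and large $k$. □

We close with some remarks on the scope of these results. They are worst-case statements in exact arithmetic. The systems (3.4) are artificial and very large, and the intermediate Uzawa iterates may grow by a power of $K$ before the error collapses. Nothing here contradicts the convergence theorems of [13], [14], [15], [16], or the good behavior of those algorithms on discretized differential equations. What the theorems exclude is a general guarantee of CG type. Such a guarantee must use more structure than a bound $\kappa_1>1$, or more access to $M$ than products, or a restricted family of parameters as in Theorem 2.2(iii). For $\omega_i\equiv1$ we have not determined the exact growth of the cost, which lies between $2^{c\sqrt k}$ and $2^{k+2}$.

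## REFERENCES

[1] S. Aaronson, S. Ben-David, and R. Kothari, *Separations in query complexity using cheat sheets*, in Proceedings of the 48th ACM Symposium on Theory of Computing, 2016, pp. 863–876.

[2] J. M. Altschuler and P. A. Parrilo, *Stepsize hedging: An alternative mechanism for accelerating gradient descent*, arXiv:2605.31386, 2026.

[3] R. Bank, B. Welfert, and H. Yserentant, *A class of iterative methods for solving saddle point problems*, Numer. Math., 56 (1990), pp. 645–666.

[4] J. H. Bramble, J. E. Pasciak, and A. T. Vassilev, *Analysis of the inexact Uzawa algorithm for saddle point problems*, SIAM J. Numer. Anal., 34 (1997), pp. 1072–1092.

[5] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proceedings of the 33rd Conference on Learning Theory, 2020.

[6] R. Bridson and C. Greif, *A multipreconditioned conjugate gradient algorithm*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 1056–1068.

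[7] L. Chen and J. Wei, *Accelerated transformed primal dual methods for smooth convex optimization problems with affine equality constraints*, arXiv:2611.17026, 2026.

[8] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, in Proceedings of the 64th IEEE Symposium on Foundations of Computer Science, 2023.

[9] M. L. Eaton, *Group Invariance Applications in Statistics*, Institute of Mathematical Statistics, Hayward, CA, 1989.

[10] H. C. Elman and G. H. Golub, *Inexact and preconditioned Uzawa algorithms for saddle point problems*, SIAM J. Numer. Anal., 31 (1994), pp. 1645–1661.

[11] V. Faber and T. Manteuffel, *Necessary and sufficient conditions for the existence of a conjugate gradient method*, SIAM J. Numer. Anal., 21 (1984), pp. 352–362.

[12] C. Greif, T. Rees, and D. B. Szyld, *GMRES with multiple preconditioners*, SeMA J., 74 (2017), pp. 213–231.

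[13] Q. Hu and J. Zou, *An iterative method with variable relaxation parameters for saddle-point problems*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 317–338.

[14] Q. Hu and J. Zou, *Two new variants of nonlinear inexact Uzawa algorithms for saddle-point problems*, Numer. Math., 93 (2002), pp. 333–359.

[15] Q. Hu and J. Zou, *Nonlinear inexact Uzawa algorithms for linear and nonlinear saddle-point problems*, SIAM J. Optim., 16 (2006), pp. 798–825.

[16] K. Ito, H. Xiang, and J. Zou, *An inexact Uzawa algorithm for generalized saddle-point problems and its convergence*, arXiv:1408.5547, 2014.

[17] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[18] J. Patarin, *The "coefficients H" technique*, in Selected Areas in Cryptography, Lecture Notes in Comput. Sci. 5381, Springer, Berlin, 2009, pp. 328–345.

[19] A. Salim, L. Condat, D. Kovalev, and P. Richtárik, *An optimal algorithm for strongly convex minimization under affine constraints*, in Proceedings of the 25th International Conference on Artificial Intelligence and Statistics, 2022; arXiv:2102.11079.

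[20] J. N. Tsitsiklis and V. D. Blondel, *The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate*, Math. Control Signals Systems, 10 (1997), pp. 31–40.
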